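# Proximal Splitting for Regularized Empirical Risk Minimization: The Optimal Number of Iterations for Every Data Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting methods minimize $g(w)+h(Aw)$ by calling the proximal operators of $g$ and $h$ separately. We determine how many iterations this takes, up to absolute constants, for every matrix $A$ and every accuracy $\epsilon$. If $h$ is $L$-Lipschitz and some solution has norm at most $R$, the answer for deterministic methods is
$$\min_{s>0}\Big\{\frac{LRs}{\epsilon}+\sum_j\log_+\frac{\sigma_j(A)}{s}\Big\}.$$
A single algorithm attains this bound without knowing the singular values. No deterministic method does better, even if it knows $A$ and evaluates proximal operators in arbitrary metrics. With Euclidean proximal operators, randomization saves at most a logarithmic factor. For empirical risk minimization with Lipschitz losses, bounded features and an arbitrary convex regularizer, the optimal error after $T$ iterations is $\Theta(T^{-3/2})$. The standard guarantees are $\mathcal O(1/T)$ for Douglas-Rachford splitting and $\mathcal O(1/\sqrt T)$ for its stochastic mini-batch version.

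## 1 Introduction

Training a linear predictor by regularized empirical risk minimization (ERM) means solving
$$\underset{w\in\mathbb R^d}{\text{minimize}}\quad \frac1n\sum_{i=1}^n\ell_i(\boldsymbol x_i^\top w)+g(w).\tag{1}$$
If $A$ has rows $\boldsymbol x_i^\top/\sqrt n$ and $h(y)=\frac1n\sum_i\ell_i(\sqrt n\,y_i)$, this is an instance of
$$\underset{w\in\mathbb R^d}{\text{minimize}}\quad P(w)=g(w)+h(Aw).\tag{2}$$

Bumin & Huang (2022) solve (1) by mini-batch stochastic Douglas-Rachford splitting (SDRS). In each iteration, $p$ processors solve one scalar problem each, and a central node applies $\mathrm{Prox}_{\lambda g}$ after forming a weighted sum of the samples. They attribute the method's performance to the choice of weights. Their guarantee for convex problems, however, is $\mathcal O(1/\sqrt T)$ for every $p$.

Full-batch splitting has rate $\mathcal O(1/T)$ (Chambolle & Pock, 2011; He & Yuan, 2012). This rate is optimal for the worst matrix of a given operator norm (Woodworth & Srebro, 2016; Ouyang & Xu, 2021). Two questions remain.

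1. How much can be gained by choosing the weights as well as possible, with one call to each proximal operator per iteration?
2. How does the answer depend on the data? For least squares, conjugate gradients exploit the whole spectrum without being told it (Axelsson & Lindskog, 1986). Is there a counterpart for two arbitrary nonsmooth functions?

We answer both questions with an algorithm and a matching lower bound for each matrix.

### 1.1 Main result

**Assumption 1.1.** The function $g$ is closed, proper and convex. The function $h$ is convex and $L$-Lipschitz. Problem (2) has a solution with $\|w_\star\|\le R$.

In (1), $h$ is $L$-Lipschitz whenever each $\ell_i$ is. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A\neq0$, padded with zeros. With $\log_+x=\max\{\log x,0\}$, define
$$H(s)=\sum_j\log_+\frac{\sigma_j}{s},\qquad N=\min_{s>0}\Big\{\frac{LRs}{\epsilon}+H(s)\Big\}.$$

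**Theorem 1.2.**

(a) *There is a deterministic method which, given $L,R,\epsilon$, finds $\hat w$ with $P(\hat w)-P(w_\star)\le\epsilon$ within $104\max\{N,1\}$ iterations under Assumption 1.1. An iteration calls each proximal operator once and multiplies twice by each of $A$ and $A^\top$.*

(b) *For every fixed $A$, every deterministic splitting method with this accuracy guarantee needs at least $N/313-1$ iterations on some pair $g,h$.*

The class of methods in (b) is defined in §3. It includes ADMM and arbitrary preconditioning.

Replacing $g$ and $h$ by $g(R\,\cdot)/(LR)$ and $h(R\,\cdot)/(LR)$, we assume $L=R=1$ unless stated otherwise. Some values of $N$ for small $\epsilon$ follow. The last two rows assume sufficiently large rank.

| Matrix | Order of $N$ |
|---|---|
| $I_d$ | $d\log(1+1/(d\epsilon))$ |
| worst case with Frobenius norm 1 | $\epsilon^{-2/3}$ |
| $\sigma_j=j^{-\alpha}$ | $\epsilon^{-1/(1+\alpha)}$ |
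| $\sigma_j=e^{-j}$ | $\log^2(1/\epsilon)$ |

The closest earlier work is by Karmarkar et al. (2026a), who solve matrix games with $\tilde{\mathcal O}(\epsilon^{-2/3})$ matrix-vector products. They learn a low-rank model of the matrix and solve regularized games involving that model at no charge. For black-box $g$ and $h$, those subproblems would require further proximal calls. Karmarkar et al. (2026b) add work and depth bounds for hard-margin classification.

For a single function with a gradient oracle, Bullins et al. (2026), Martínez-Rubio et al. (2026) and Loginov et al. (2026) improve the classical rates when the domain is small in the relevant norm. We know of no earlier characterization of splitting complexity for individual matrices.

### 1.2 Splitting with inscribed ellipsoids

Write $z=(w,u)\in\mathbb R^d\times\mathbb R^n$, and let $S$ be the skew-symmetric map $Sz=(A^\top u,-Aw)$. Fix a step size $\lambda$ and put $\rho=\sqrt{2\lambda\epsilon}$.

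Iteration $r$ produces a point $z_r$ and a normal vector $v_r$. A pair $(z,\Sigma)$ with $\Sigma\succ0$ *respects cut $r$* if
$$\langle v_r,z-z_r\rangle+\rho\|v_r\|_\Sigma\le0,\qquad\text{where }\|v\|_\Sigma=\sqrt{v^\top\Sigma v}.\tag{3}$$
The next point is selected using the nonnegative potential
$$\Phi(z,\Sigma)=\|z\|^2/\rho^2+\operatorname{tr}(\Sigma-I)-\log\det\Sigma.$$

---
**Algorithm 1** Splitting with inscribed ellipsoids

For $t=1,2,\ldots$:

1. Among pairs respecting cuts $1,\ldots,t-1$, find $(z_t,\Sigma_t)$ minimizing $\Phi$ to within $1/30$.
2. Set $\hat w_t=\mathrm{Prox}_{\lambda g}(w_t-\lambda A^\top u_t)$ and $\hat u_t=\mathrm{Prox}_{\lambda h^*}(u_t+\lambda Aw_t)$.
3. Set $v_t=(I-\lambda S)(z_t-\hat z_t)$.
4. If a probability vector $\theta$ satisfies
$$\sum_{r\le t}\theta_r\langle v_r,\hat z_r\rangle+\sqrt2\,\Big\|\sum_{r\le t}\theta_rv_r\Big\|\le\lambda\epsilon,$$
return $\hat w=\sum_r\theta_r\hat w_r$.

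---

By Moreau's identity, $\mathrm{Prox}_{\lambda h^*}$ costs one proximal call to $h$. The algorithm combines several known ideas.

- Replacing line 1 by $z_t=z_{t-1}-v_{t-1}$ gives the method of Tseng (2000), in the primal-dual form of Briceño-Arias & Combettes (2011). Reading a splitting step as a cut is the basis of projective splitting (Eckstein & Svaiter, 2008).
- Keeping only the determinant in $\Phi$ gives the inscribed ellipsoid method of Tarasov et al. (1988).
- The full potential is twice a Gaussian relative entropy. Minimizing such a quantity under constraints like (3) appears in confidence-weighted learning (Crammer et al., 2008).
- Line 4 is an accuracy certificate (Nemirovski et al., 2010).

## 2 Convergence Analysis

We show that every cut raises the minimum of $\Phi$ by a constant, and that this minimum stays bounded until the algorithm stops.

### 2.1 Generic convex case

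Let $\Phi_t$ be the infimum of $\Phi$ over pairs respecting the first $t$ cuts. Then $\Phi_0=0$.

**Lemma 2.1.** *If $v_t\ne0$, then $\Phi_t\ge\Phi_{t-1}+1/5$.*

*Proof.* Write $(z,\Sigma)=(z_t,\Sigma_t)$, and let $(z',\Sigma')$ respect the first $t$ cuts. Factor $\Sigma=BB^\top$ and $\Sigma'=BD^2B^\top$ with $D$ positive and diagonal. Define
$$\bar z=\frac{z+z'}2,\qquad e=\frac{z'-z}{2\rho},\qquad\Gamma=BDB^\top,$$
$$\Sigma^{(1)}=B\Big(\frac{I+D}2\Big)^2B^\top,\qquad\Sigma^{(2)}=\Gamma+ee^\top.$$

We first show that both pairs $(\bar z,\Sigma^{(i)})$ respect every cut $r<t$. Put $b=\|v_r\|_\Sigma$, $b'=\|v_r\|_{\Sigma'}$ and $\eta=\langle v_r,z_r-\bar z\rangle/\rho$. By (3),
$$\eta+\langle v_r,e\rangle\ge b,\qquad\eta-\langle v_r,e\rangle\ge b'.$$
Adding gives $\eta\ge(b+b')/2\ge\|v_r\|_{\Sigma^{(1)}}$. Multiplying gives $\eta^2\ge bb'+\langle v_r,e\rangle^2\ge\|v_r\|^2_{\Sigma^{(2)}}$, because $v_r^\top\Gamma v_r\le bb'$ by Cauchy-Schwarz.

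Next, $\|\bar z\|^2/\rho^2+\|e\|^2$ is the average of $\|z\|^2/\rho^2$ and $\|z'\|^2/\rho^2$. Also $\Gamma\preceq\Sigma^{(1)}\preceq(\Sigma+\Sigma')/2$ and $(\det\Gamma)^2=\det\Sigma\det\Sigma'$. Hence, for $i=1,2$,
$$\Phi_{t-1}\le\Phi(\bar z,\Sigma^{(i)})\le\frac{\Phi(z,\Sigma)+\Phi(z',\Sigma')}2-\log\frac{\det\Sigma^{(i)}}{\det\Gamma}.\tag{4}$$

Now let $b,b'$ be the two norms of $v_t$. If $b'\le b/2$, then some $D_{jj}\le1/2$, so
$$\frac{\det\Sigma^{(1)}}{\det\Gamma}=\prod_j\frac{(1+D_{jj})^2}{4D_{jj}}\ge\frac98.$$
If $b'>b/2$, we use cut $t$, which gives $|\langle v_t,e\rangle|\ge b'/2$. Then
$$\frac{\det\Sigma^{(2)}}{\det\Gamma}=1+e^\top\Gamma^{-1}e\ge1+\frac{\langle v_t,e\rangle^2}{v_t^\top\Gamma v_t}\ge1+\frac{b'}{4b}\ge\frac98.$$
Since $\Phi(z,\Sigma)\le\Phi_{t-1}+1/30$, inequality (4) yields $\Phi(z',\Sigma')-\Phi_{t-1}\ge2\log\frac98-\frac1{30}>\frac15$. □

**Theorem 2.2.** *For every $\lambda>0$, Algorithm 1 is well defined and stops within*
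$$1+\frac5{\lambda\epsilon}+20H(1/\lambda)$$
*iterations. Its output satisfies $P(\hat w)-P(w_\star)\le\epsilon$.*

*Proof.* Let $\mathcal L(w,u)=g(w)+\langle u,Aw\rangle-h^*(u)$ and $\delta_t=z_t-\hat z_t$. By line 2, $\delta_t/\lambda-Sz_t$ is a subgradient of $g(w)+h^*(u)$ at $\hat z_t$. Thus, for every $z=(w,u)$ in the domain of this function,
$$\mathcal L(\hat w_t,u)-\mathcal L(w,\hat u_t)\le\langle\delta_t/\lambda-Sz_t+S\hat z_t,\hat z_t-z\rangle=\tfrac1\lambda\langle v_t,\hat z_t-z\rangle.\tag{5}$$

Suppose the algorithm stops. Take $w=w_\star$ and $u\in\partial h(A\hat w)$, so that $\|z\|\le\sqrt2$. We have $\mathcal L(\hat w,u)=P(\hat w)$ and $\mathcal L(w_\star,\hat u_t)\le P(w_\star)$. Averaging (5) with weights $\theta$ and using convexity proves the accuracy claim.

Suppose instead that the test fails at iteration $T$. By the minimax theorem, some $z^\circ$ with $\|z^\circ\|\le\sqrt2$ satisfies $\langle v_t,\hat z_t-z^\circ\rangle>\lambda\epsilon$ for all $t\le T$. In particular, every $v_t$ is nonzero. Skew symmetry gives $\langle v_t,\delta_t\rangle=\|\delta_t\|^2$, so
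$$\langle v_t,z_t-z^\circ\rangle>\|\delta_t\|^2+\lambda\epsilon\ge\sqrt2\,\rho\|\delta_t\|.\tag{6}$$

Obtain $\Sigma^\circ$ by applying $x\mapsto1/\max\{1,x\}$ to the eigenvalues of $\lambda^2S^\top S$. This matrix commutes with $S$, and therefore
$$\|v_t\|_{\Sigma^\circ}^2=\delta_t^\top\Sigma^\circ(I+\lambda^2S^\top S)\delta_t\le2\|\delta_t\|^2.$$
By (6), the pair $(z^\circ,\Sigma^\circ)$ respects all $T$ cuts. In particular, line 1 is feasible at the next iteration.

The nonzero eigenvalues of $S^\top S$ are the nonzero $\sigma_j^2$, each listed twice. Together with Lemma 2.1, this gives
$$T/5\le\Phi_T\le\Phi(z^\circ,\Sigma^\circ)\le\frac1{\lambda\epsilon}+4H(1/\lambda).\qquad\square$$

**Remarks.** Explicit primal-dual methods usually require $\lambda\sigma_1\le1$. Theorem 2.2 permits any step size. Each singular value that violates the usual condition costs $\mathcal O(\log(\lambda\sigma_j))$ additional iterations.

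**Corollary 2.3** (Unknown spectrum). *For $M=1,2,4,\ldots$, run Algorithm 1 with $\lambda=1/(M\epsilon)$ for at most $26M$ iterations, until a run returns. This method satisfies Theorem 1.2(a).*

*Proof.* Let $s$ attain the minimum defining $N$. If $M\ge N$, then $M\epsilon\ge s$, so $H(M\epsilon)\le H(s)\le M$. That run returns by Theorem 2.2. The last $M$ is thus less than $2\max\{N,1\}$, and the budgets sum to at most $104\max\{N,1\}$. □

### 2.2 Bounded features and the strongly convex case

**Corollary 2.4.** *In (1), suppose the losses are convex and $L$-Lipschitz, $\|\boldsymbol x_i\|\le1$, and Assumption 1.1 holds. Then accuracy $\epsilon$ is reached in $\mathcal O(1+(LR/\epsilon)^{2/3})$ iterations. If $g$ is $\mu$-strongly convex, it is reached in*
$$\mathcal O\Big(1+\log_+\frac{\mu R^2}{\epsilon}+\Big(\frac{L^2}{\mu\epsilon}\Big)^{1/3}\Big)$$
*iterations.*

*Proof.* Here $\sum_j\sigma_j^2\le1$, so $H(s)\le s^{-2}$. Taking $s=(\epsilon/(LR))^{1/3}$ gives $N\le2(LR/\epsilon)^{2/3}$.

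Under strong convexity, restart from the latest output with radius $R_k=2^{-k}R$ and target $\epsilon_k=\max\{\epsilon,\mu R_k^2/8\}$. Stop after the first run with $\epsilon_k=\epsilon$. Each earlier run ends within $R_k/2$ of $w_\star$. Run $k$ costs $\mathcal O(1+(L^2/(\mu\epsilon_k))^{1/3})$ iterations, and the second terms are dominated by a geometric series. □

## 3 Lower Bounds

### 3.1 Deterministic methods

A *query* to $f\in\{g,h\}$ specifies a closed proper strongly convex function $\phi$. The answer consists of the minimizer $x$ of $f+\phi$, the value $f(x)$, and a vector in $\partial f(x)\cap(-\partial\phi(x))$. Our hard functions are finite everywhere, so answers exist. Quadratic $\phi$ gives proximal operators in any metric, and the indicator of a point gives a value and a subgradient.

A *splitting method* knows $A$ and may perform unlimited computation. In each iteration it queries $g$ and then $h$. It must succeed for all valid answers.

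**Theorem 3.1.** *Suppose $H(s)\ge280(T+1)$. For every deterministic splitting method with $T$ iterations, there are polyhedral $g,h$ satisfying Assumption 1.1 on which its error is at least $s/(32(T+1))$.*

This implies Theorem 1.2(b). If a method guarantees error $\epsilon$, take $s=33(T+1)\epsilon$. Then $H(s)<280(T+1)$, and hence $N\le313(T+1)$.

The proof uses a resisting oracle (Nemirovski & Yudin, 1983) and a chain that alternates between two functions (Arjevani & Shamir, 2015; Woodworth & Srebro, 2016). Such chains normally use a new dimension for each link. To obtain $H(s)$, we must reuse dimensions at many scales while losing only a constant factor between scales.

Let $k$ be the rank of $A$. Put $\Lambda=\operatorname{diag}(\sigma_1,\ldots,\sigma_k)$ and $\mathcal E=\{x\in\mathbb R^k:\|x\|_{\Lambda^{-1}}\le1\}$. We use three definitions.

- An affine function is *admissible* if its gradient lies in $\mathcal E$.
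- A *record* is a finite list of points $x_r$ and admissible functions $l_r$ with $l_{r'}(x_r)\le l_r(x_r)$ for all $r,r'$.
- An admissible $l$ *fits* the record if $l(x_r)\le l_r(x_r)$ for all $r$.

The first lemma reduces an arbitrary query to one point and one tangent of a quadratic that we choose.

**Lemma 3.2.** *Given a record and a strongly convex quadratic $q$, there is a finite convex function $f$ with the following property. Whenever an affine function $l_+\le f$ satisfies $l_+(x)=f(x)$:*

(a) *appending $(x,l_+)$ gives a record;*

(b) *there is a point $x'$ such that every $l$ that fits the old record and satisfies $l(x')\le q(x')$ also fits the new record;*

(c) *there is a tangent $\bar q$ of $q$ with $l_+\le\max\{\bar q,\max_rl_r\}$.*

*Proof.* Let $F=\max\{q,\max_rl_r\}$. Let $f$ be the supremum of all $l\le F$ that fit the record. Very negative constants qualify, so $f$ is finite. Its subgradients lie in $\mathcal E$. Moreover, $f\ge l_r$ and $f(x_r)=l_r(x_r)$. This proves (a).

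For (b), let $l^\circ$ maximize $l(x)$ among functions $l\le q$ that fit the record. The maximum is attained because $\mathcal E$ is compact, and $l^\circ(x)\le f(x)$. Define $\omega(l)=\max_y(l-q)(y)$, and let $x'$ attain $\omega(l^\circ)$.

Suppose $l$ fits the old record, $l(x')\le q(x')$, and $l(x)>l^\circ(x)$. After subtracting a small constant, we may assume $l(x')<q(x')$. Since $q$ is quadratic,
$$\omega\big((1-\theta)l^\circ+\theta l\big)=(1-\theta)\omega(l^\circ)+\theta(l-q)(x')+\mathcal O(\theta^2).$$
This is negative for small $\theta>0$, contradicting the maximality of $l^\circ$. This proves (b).

For (c), let $x''$ minimize the nonnegative strongly convex function $F-l_+$. Replace $q$ in $F$ by its tangent $\bar q$ at $x''$. The value and subdifferential at $x''$ do not change. Hence $x''$ also minimizes $\max\{\bar q,\max_rl_r\}-l_+$, and the minimum is nonnegative. □

Put $\chi_t=(-1)^{t+1}$. Consider a game in which, at each time $t=1,\ldots,\tau$, we announce a strongly convex quadratic $q_t$. An opponent then names a point $x_t'$ and a tangent $\bar q_t$ of $q_t$.

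**Lemma 3.3.** *If $\tau\ge2$ and $H(s)\ge140\tau$, we can play so that at the end there are $c_*\in\mathcal E$ and an admissible $a_*$ satisfying, for all $t$,*
$$\chi_ta_*(x_t')+\frac s{32\tau}\le q_t(x_t'),\qquad\bar q_t(c_*)\le\chi_ta_*(c_*).\tag{7}$$

*Proof.* **Levels.** Let $K=1000$. For $i\ge0$, put
$$k_i=\#\{j:\sigma_j\ge sK^{2i}\},\qquad m_i=\lceil k_i/10\rceil.$$
Let $J$ be the largest index with $k_J\ge1$. We have $\sum_im_i\ge H(s)/(20\log K)\ge\tau$.

Assign the first $m_J$ times to level $J$, the next $m_{J-1}$ to level $J-1$, and so on until time $\tau$. For $t$ in level $i$, set $\rho_t=K^i\sqrt{s/(4\tau)}$. Set $\rho_{\tau+1}=0$.

**The walk.** We maintain a point $c_t$ and an affine function $a_t$ with gradient $u_t$, starting from $c_1=0$ and $a_1=0$. At time $t$ we announce
$$q_t(x)=\chi_ta_t(x)+2\|x-c_t\|^2.$$
Write $x_t'=c_t+\xi_t$, and let $c_t+\zeta_t$ be the point of tangency of $\bar q_t$. We choose a step $y_t$ with
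$$\|y_t\|^2=\rho_t^2+\rho_{t+1}^2\le2\rho_t^2,\qquad\langle y_t,\zeta_t\rangle\le0,$$
and update
$$c_{t+1}=c_t+y_t,\qquad a_{t+1}(x)=a_t(x)+\chi_t\big(\langle y_t,x-c_t\rangle-\tfrac12\|y_t\|^2\big).$$
At the end we take $c_*=c_{\tau+1}$ and $a_*=a_{\tau+1}$, whose gradient is $u_*=u_{\tau+1}$.

**Directions of the steps.** Each time $r$ of a completed level has four *test vectors*. Two are the unit vectors along $\xi_r$ and $\zeta_r$, taken to be zero if these vanish. The other two are the *tails*
$$\rho_r^{-1}\sum y_{r'}\qquad\text{and}\qquad\rho_r^{-1}\sum\chi_{r'}y_{r'},$$
where the sums run over times $r'\ge r$ in that level.

Let $t$ be in level $i$ and put $m=m_i$. A test vector from level $i+j$ has *age* $j$. Each earlier level has at most $m$ times. Let $Y$ and $Y'$ be the sums of $y_r$ and of $\chi_ry_r$ over the earlier times of the current level. We choose $y_t$ supported on the first $k_i$ coordinates and orthogonal to five groups of vectors.

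1. *The vectors $y_r,\xi_r,\zeta_r$ from earlier times of the current level.* There are at most $3(m-1)$.

2. *The tails of each age $j$ whose number of terms is a multiple of $2^j$.* There are at most $2\sum_{j\ge1}\lfloor m/2^j\rfloor\le2(m-1)$.

   Let $\Pi$ project onto their orthogonal complement. Any tail of age $j$ differs from one of them, or from zero, by fewer than $2^j$ orthogonal terms of squared length at most 2. Hence $\|\Pi b\|^2\le2^{j+1}$ for every test vector $b$ of age $j$. Put $\nu_b=8^{-j}\Pi b$. Then $\|\nu_b\|\le1$ and $\sum_b\|\nu_b\|^2\le8m\sum_{j\ge1}32^{-j}<m$.

3. *A basis of the eigenspaces of $\sum_b\nu_b\nu_b^\top$ with eigenvalue above 1.* By the trace bound, it has at most $m-1$ vectors.

4. *The $\nu_b$ for which $|\langle\nu_b,Y\rangle|$ or $|\langle\nu_b,Y'\rangle|$ exceeds $\sqrt2\rho_t$.* Groups 1 and 3 ensure that $\sum_b\langle\nu_b,Y\rangle^2\le\|Y\|^2\le2m\rho_t^2$, and likewise for $Y'$. So there are at most $2(m-1)$.

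5. *If $m\ge2$, the two vectors $\Lambda^{-1}c_t$ and $\Lambda^{-1}u_t$.*

For $m\ge2$ there are at most $10(m-1)<k_i$ constraints, so a direction exists. For $m=1$ there are no constraints, and we use the first coordinate axis. In both cases we choose the sign so that $\langle y_t,\zeta_t\rangle\le0$.

**The endpoint lies in $\mathcal E$.** Every step satisfies $\|y_t\|_{\Lambda^{-1}}^2\le1/(2\tau)$. The levels with $m_i=1$ come first. Their steps have $\Lambda^{-1}$-norm at most $K^{i-J}/\sqrt{2\tau}$, and these norms sum to at most $1/\sqrt\tau$. For later steps, group 5 makes the squared norms add. Thus both $\|c_*\|^2_{\Lambda^{-1}}$ and $\|u_*\|^2_{\Lambda^{-1}}$ are at most $1/\tau+1/2\le1$.

**Later levels have little effect on earlier ones.** By group 4, an inner product $\langle\nu_b,Y\rangle$ or $\langle\nu_b,Y'\rangle$ stops changing once its magnitude exceeds $\sqrt2\rho_t$. One step changes it by at most $\sqrt2\rho_t$, so it never exceeds $3\rho_t$. Consequently, for any test vector $b$ belonging to a time $t$,
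$$\Big|\Big\langle b,\sum y_r\Big\rangle\Big|,\ \Big|\Big\langle b,\sum\chi_ry_r\Big\rangle\Big|\le\sum_{j\ge1}3\cdot8^jK^{-j}\rho_t\le\frac{\rho_t}{40},\tag{8}$$
where $r$ runs over all times in later levels.

Define
$$X_t=\sum_{t\le r<r'}\chi_{r'}\langle y_r,y_{r'}\rangle,\qquad X_t'=\sum_{t\le r<r'}\chi_r\langle y_r,y_{r'}\rangle.$$
Pairs within one level contribute zero. Grouping the other pairs by the level of $r$ and applying (8) to the tails gives
$$|X_t|,|X_t'|\le\frac{\rho_t^2}{40}\sum_{j\ge0}K^{-2j}\le\frac{\rho_t^2}{32}.$$

**Verification of (7).** The sum $\sum_{r\ge t}\chi_r\|y_r\|^2$ telescopes to $\chi_t\rho_t^2$. The update rule therefore gives
$$\chi_t(a_t-a_*)(c_t)=\tfrac12\rho_t^2+\chi_tX_t,\qquad\chi_t(a_*-a_t)(c_*)=\tfrac12\rho_t^2+\chi_tX_t'.$$
Both quantities are at least $15\rho_t^2/32$. Group 1, inequality (8) and the sign of $y_t$ give
$$|\langle u_*-u_t,\xi_t\rangle|\le\tfrac32\rho_t\|\xi_t\|,\qquad\langle c_*-c_t,\zeta_t\rangle\le\tfrac1{40}\rho_t\|\zeta_t\|.$$
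It follows that
$$q_t(x_t')-\chi_ta_*(x_t')\ge\tfrac{15}{32}\rho_t^2-\tfrac32\rho_t\|\xi_t\|+2\|\xi_t\|^2\ge\tfrac18\rho_t^2\ge\frac s{32\tau}.$$
Finally, $\bar q_t(x)=\chi_ta_t(x)+4\langle\zeta_t,x-c_t\rangle-2\|\zeta_t\|^2$, so
$$\chi_ta_*(c_*)-\bar q_t(c_*)\ge\tfrac{15}{32}\rho_t^2-\tfrac1{10}\rho_t\|\zeta_t\|+2\|\zeta_t\|^2\ge0.\qquad\square$$

**Remarks.** Freezing the inner products that have become large, as in group 4, is borrowed from the discrepancy walk of Lovett & Meka (2015). It allows $K$ to be independent of the dimension.

*Proof of Theorem 3.1.* Let $A=U\Lambda V^\top$ be a thin singular value decomposition. We use functions of the form
$$g(w)=\tilde g(\Lambda^{1/2}V^\top w),\qquad h(y)=\tilde h(\Lambda^{-1/2}U^\top y).$$
Then $P(w)=(\tilde g+\tilde h)(\Lambda^{1/2}V^\top w)$.

Append an iteration that evaluates $g$ at the output $\hat w$ and $h$ at $A\hat w$. There are now $\tau=2T+2$ queries, with the odd ones made to $g$. Keep one record for $\tilde g$ and another for $\tilde h$.

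At time $t$, take $q_t$ from Lemma 3.3 and apply Lemma 3.2 to the relevant record. Answer the query as if $\tilde g$ or $\tilde h$ were the resulting function $f$. By the chain rule, the answer comes from a point $x_t$ and an affine function $l_t$ supporting $f$ there. Append this pair to the record. Treat the point and tangent from parts (b) and (c) as the opponent's move.

When the game ends, induction on $t$ using (7) and Lemma 3.2(b,c) gives
$$\chi_ta_*(x_t)+\frac s{32\tau}\le l_t(x_t),\qquad l_t(c_*)\le\chi_ta_*(c_*).\tag{9}$$
Define
$$\tilde g=\max\Big\{a_*,\max_{t\text{ odd}}l_t\Big\},\qquad\tilde h=\max\Big\{-a_*,\max_{t\text{ even}}l_t\Big\}.$$
By (9) and the record property, each $l_t$ supports the corresponding function at $x_t$. Hence all answers remain valid. All pieces are admissible, so $h$ is 1-Lipschitz.

We have $\tilde g+\tilde h\ge0$, with equality at $c_*$ by (9). Thus $w_\star=V\Lambda^{-1/2}c_*$ is a solution of norm at most 1. The last two queries have the same point $x_t$. Adding the first inequality of (9) for these two queries gives $P(\hat w)\ge s/(16\tau)$. □

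### 3.2 Randomized and mini-batch methods

We now give the loss term to the method for free and count only Euclidean proximal calls to $g$. This model includes SDRS with any batch size. The conditioning argument follows those for matrix-vector queries by Sun et al. (2019) and Braverman et al. (2020).

**Theorem 3.4.** *Let $m=100(T+2)$. Suppose a known convex function $f$ on $\mathbb R^m\times\mathbb R^m$ satisfies $f(0,z)=0$ and $f(y,z)\ge\kappa\|y\|$ with $\kappa>0$. For every randomized method making at most $T$ proximal calls to $g$, there is an indicator $g$ of an affine set such that:*

- *$f+g$ has a minimizer of norm at most 1;*
- *the error is at least $\kappa/(2500m)$ with probability at least $2/3$.*

*Proof.* Let $W\subset\mathbb R^{2m}$ be a uniformly random subspace of dimension $m$ or $m+1$. Put $\beta=1/(50\sqrt m)$, and let $g$ be the indicator of
$$C=\{(y,z)\in W:z_1=\beta\}.$$
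Once the coordinate vector of $z_1$ has been projected onto $W$, each projection onto $C$ costs one projection onto $W$. One further projection tests whether the output is feasible.

We first show that these $T+2$ projections hardly distinguish the two dimensions. Fix the method's random bits. We may assume that each query is a unit vector orthogonal to the span $Q$ of earlier queries and answers, since the projection is known on $Q$ and maps $Q$ into itself.

After $t$ queries, almost surely $\dim Q=2t$ and $\dim(W\cap Q)=t$. Rotations of $Q^\perp$ preserve the transcript, so $W\cap Q^\perp$ is conditionally uniform. The answer to the next query $x$ is therefore $\theta x+\sqrt{\theta(1-\theta)}\,x'$, where $x'$ is an independent uniform unit vector in $Q^\perp\cap x^\perp$. With $a=(m-t)/2$, the law of $\theta$ is $\mathrm{Beta}(a,a)$ in dimension $m$ and $\mathrm{Beta}(a+\frac12,a-\frac12)$ in dimension $m+1$.

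By the symmetry of the first law and the log-convexity of the gamma function, its relative entropy with respect to the second is
$$\log\frac{\Gamma(a+\frac12)\Gamma(a-\frac12)}{\Gamma(a)^2}\le\log\frac a{a-\frac12}\le\frac1{m-t-1}.$$
These terms sum to at most $1/99$. By Pinsker's inequality, the two transcript laws are within total variation $0.08$.

If $\dim W=m$, the image of $W$ in the coordinates $(y,z_1)$ is a uniformly random hyperplane. Every point of $C$ thus satisfies $\langle\nu,y\rangle+\nu_0\beta=0$ for one standard Gaussian vector $(\nu,\nu_0)$. With probability at least $0.88$, we have $|\nu_0|\ge1/10$ and $\|\nu\|\le5\sqrt m$. Every feasible point then has $\|y\|\ge1/(2500m)$.

Now take $\dim W=m+1$. By the total variation bound, the output is feasible with $\|y\|<1/(2500m)$ with probability at most $0.2$. On the other hand, $W\cap\{y=0\}$ is a uniformly random line in $\{0\}\times\mathbb R^m$. By the same Gaussian estimates, its point with $z_1=\beta$ has norm at most 1 with probability at least $0.88$. That point has objective value zero.

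Hence, with probability at least $0.68$, the instance has a minimizer of norm at most 1 and the method has the stated error. Averaging gives a fixed instance. □

**Corollary 3.5.** *Consider randomized methods that access $g$ through $T$ Euclidean proximal calls and succeed with probability at least $1/2$.*

(a) *For every $A$, accuracy $\epsilon$ requires $T+2=\Omega\big(N/\log(2+\sigma_1/\epsilon)\big)$.*

(b) *For (1) with the absolute loss and unit-norm features, the worst-case error is $\Omega(T^{-3/2})$. Thus the first bound of Corollary 2.4 is optimal.*

*Proof.* For (a), suppose first that $A$ has rank at least $2m$. Let $y$ be the first $m$ right singular coordinates and $z$ the next $m$, and let $g$ force all other coordinates to zero. Let $h$ be the norm of the first $m$ left singular coordinates. Theorem 3.4 applies with $\kappa=\sigma_m$.

Accuracy $\epsilon$ therefore requires $\sigma_{2m}\le s:=2500m\epsilon$. This inequality also holds if the rank is smaller. Hence $N\le2500m+2m\log_+(\sigma_1/\epsilon)$.

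For (b), use all features $(\varsigma/\sqrt m,0)$ with $\varsigma\in\{\pm1\}^m$. Khintchine's inequality $\mathrm E|\varsigma^\top y|\ge\|y\|/\sqrt3$ gives $\kappa=1/\sqrt{3m}$. □

## 4 Computation of the Iterates

For problem (1), write $u_i=\alpha_i/\sqrt n$. Line 2 of Algorithm 1 becomes
$$\hat w=\mathrm{Prox}_{\lambda g}\Big(w-\frac\lambda n\sum_i\alpha_i\boldsymbol x_i\Big),\qquad\hat\alpha_i=\mathrm{Prox}_{\lambda\ell_i^*}(\alpha_i+\lambda\boldsymbol x_i^\top w).$$
These are the same kinds of operations that mini-batch SDRS performs with $p=n$. The scalar problems are independent. Through Moreau's identity, they can be solved in closed form or by bisection, as in Bumin & Huang (2022).

Line 1 appears to involve a matrix of order $n+d$, but it can be solved in a much smaller space.

**Proposition 4.1.** *Line 1 reduces to a convex program with $\mathcal O(t^2)$ variables and $t-1$ second-order cone constraints. Forming it takes $\mathcal O(t(n+d))$ additional arithmetic operations per iteration.*

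*Proof.* Let $Q$ be the span of $v_1,\ldots,v_{t-1}$. Project $z$ onto $Q$. Replace $\Sigma$ by its principal block on $Q$, extended by the identity on $Q^\perp$. The constraints (3) do not change. By Fischer's inequality $\det\Sigma\le\det\Sigma_{11}\det\Sigma_{22}$, the potential does not increase.

Maintain an orthonormal basis of $Q$ by Gram-Schmidt, and write the remaining block as $B^2$ with $B\succ0$. Up to an additive constant, the program is
$$\underset{z,\;B\succ0}{\text{minimize}}\quad\frac{\|z\|^2}{\rho^2}+\|B\|_F^2-2\log\det B\qquad\text{subject to}\quad\langle v_r,z-z_r\rangle+\rho\|Bv_r\|\le0\quad(r<t).\qquad\square$$

This program only needs to be solved to additive accuracy $1/30$. Line 4 is a second-order cone program in $t$ variables. Neither accesses $A$, $g$ or $h$.

## 5 Conclusion

We determined the deterministic iteration complexity of proximal splitting for every matrix, up to absolute constants. One method attains it without knowing the spectrum, and preconditioning cannot improve its order. For regularized ERM with Lipschitz losses and bounded features, the optimal rate is $T^{-3/2}$, also among randomized methods with Euclidean proximal calls and arbitrarily large batches.

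These results count iterations and do not establish a faster running time. Algorithm 1 uses the full batch, stores its past cuts, and solves auxiliary programs that grow with $t$. It remains open whether limited memory suffices, and whether randomization can save the logarithmic factor in Corollary 3.5(a).
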